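# Planarity Meets Federated Learning over Grid Constellations: Forest Depth, Off-Grid Links, and the Limits of Network Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fed-Span, due to Nadimi et al., splits a satellite network into $C$ virtual constellations (VCs), aggregates each over a tree, and optimizes the resulting forest. We determine, up to absolute constants, what any such optimization can achieve on a square toroidal grid of $N$ four-terminal satellites, for nearly equal VCs and worst-case high-dimensional data. Let the trees have depth at most $h$ and use, on average, at most $P-1$ off-grid links of unrestricted range. Assume that $N/C$ is large and that $h$ is at least a large constant times the least feasible depth. The best forest then divides gradient heterogeneity by $\Theta(Q)$, where
$$Q=N\ \text{ if } C=2,\qquad Q=P+\min\{P^2h^2/N,\ N/C^2\}\ \text{ if } C\ge3 .$$
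Thus, on grid links alone, two VCs match unconstrained random grouping at depth $O(\sqrt N)$, whereas three need depth $\Omega(N)$. For static, equal-sized datasets, exact gradients, a common local schedule and the usual step-size range, we derive matching upper and lower convergence bounds for Fed-Span itself. In that setting, with $C\ge3$, grid links only and a fixed aggregation deadline, no forest optimizer beats fixed rectangular VCs by more than a constant factor in worst-case communication latency to a small target error.

**Index Terms:** Low-earth orbit satellites, Federated learning, Spanning forests, Graph minors, Lower bounds.

## I. Introduction

Satellites in low Earth orbit observe different parts of the planet, so their datasets differ. In federated learning (FedL), such differences pull the local models apart between aggregations. Hierarchical FedL limits the damage by averaging often within clusters. It works best when every cluster is a representative sample of the network.

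Fed-Span [1] implements this hierarchy entirely over inter-satellite laser links. Each cluster, called a *virtual constellation* (VC), averages its models along a tree. The forest formed by these trees is optimized for learning performance, latency and energy.

### A. Motivation and Dimensions of Innovation

*1) Motivation and Related Work:* The convergence bound in [1, Theorem 1] grows with an inter-VC heterogeneity constant $\zeta_2^{\mathsf{Glob}}$. Proposition 1 of [1] bounds this constant from below, but the bound involves neither the available links nor the tree depth. The tension between deep trees and good learning is studied there numerically.

The closest theoretical benchmark is due to Wang et al. [2]. They show that a uniformly random partition into $C$ equal groups retains a fraction $(C-1)/(N-1)$ of the heterogeneity. Representative groups also underlie D-Cliques [3], topology learning [4] and anticlustering [5]. These works may group arbitrary nodes together. A satellite, however, has few terminals, commonly pointed at four grid neighbors [6], and other links require re-pointing. This leads to a first question: *How representative can VCs be when each must be a shallow tree built mostly from grid links?*

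A bound on a heterogeneity constant might only reflect a loose analysis. Lower bounds on the iterates are known for single-level local SGD [7]–[10], but there the algorithm cannot reshape its heterogeneity by forming a new network in each round. Hence a second question: *Does the limit persist for the actual iterates when the forest is chosen adaptively?*

*2) Dimensions of Innovation:* Our answers have three ingredients.

**(Dimension 1) A Three-Tree Obstruction:** Three disjoint shallow trees can all enter only a few common cells of a grid. This is a quantitative counterpart of the Lakes of Wada, three regions with a common boundary [11]. The tools are classical: Euler's formula and Turán's bound.

**(Dimension 2) Forests That Meet the Limit:** We use random interlocking combs for two VCs, and random helices or blocks for more. The helices are randomly perturbed versions of Reveillès's arithmetic discrete lines [12].

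**(Dimension 3) From Topology to Iterates:** We prove the obstruction in the $\ell_1$ norm. Combined with the asymmetric quadratic used in lower bounds for local SGD [7], [9], it produces a bias with the same sign for every forest. Changing the forest therefore cannot cancel it.

### B. Overview and Summary of Contributions

Under the model of Sec. II, we prove the following.

- We find the order of the best achievable inter-VC heterogeneity, jointly in $N$, $C$, $h$ and $P$ (Theorem 1).
- We find Fed-Span's optimal worst-case convergence rate for a common local schedule (Theorem 2). The lower bound covers adaptive forests and step sizes.
- We show that, for three or more VCs on grid links, fixed rectangles are latency-optimal up to a constant factor (Corollary 1).

These results are scaling laws. Their constants are large and unoptimized, so they make no numerical prediction for the small constellations simulated in [1].

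## II. System Model and Design Consideration

We describe the forests in Sec. II-A, the heterogeneity measure in Sec. II-B, and the training process in Sec. II-C. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide absolute positive constants. We write $\operatorname{avg}_n$ for $\frac1N\sum_n$, and $\|\cdot\|$ for the Euclidean norm.

### A. Modeling of Links and Forests

The satellites form the set $\mathcal N=\mathbb Z_s^2$, with $N=s^2$. A *grid link* joins two satellites that differ by $\pm1$ in one coordinate and agree in the other. Any other pair may be joined by an *off-grid link*. All links have the same rate, so an aggregation deadline is a bound on tree depth.

**Definition 1 (Admissible Forest).** Fix integers $C\ge2$, $h\ge1$ and $1\le P\le N/C$. A spanning forest of $C$ rooted trees, with vertex sets $\mathcal N_c$, is *admissible* if:

1. each share $b_c=|\mathcal N_c|/N$ lies in $[\frac{3}{4C},\frac5{4C}]$;
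2. every satellite has degree at most four;
3. every tree has depth at most $h$;
4. at most $C(P-1)$ links are off-grid.

Deleting the off-grid links leaves at most $CP$ subtrees of the grid, called *patches*. Rooted at its satellite nearest to the VC root, each patch has depth at most $h$.

Our constructions assume, with $A=10^6$, that
$$N\ge AC,\qquad h\ge A\Big(\sqrt{N/(CP)}+\log_2P\Big).\tag{1}$$

**Remark 1 (Interpretation of Condition (1)).** The condition on $h$ is necessary, up to its constant, for an admissible forest to exist. A patch has at most $5h^2$ satellites, so
$$h\ge\sqrt{N/(5CP)}.\tag{2}$$
A tree has at least $3P/4$ and at most $2\cdot3^h$ satellites, so $h\ge\frac13\log_2P$. Our lower bounds do not use (1), and remain valid if off-grid links have limited range.

### B. Inter-VC Divergence

A *field* is a family $g=(g_n)_{n\in\mathcal N}$ of vectors in some $\mathbb R^d$ with $\sum_ng_n=0$. It represents the deviations of the local gradients from the global gradient. For a forest $\mathcal F$, let $\bar g_c$ be the mean of $g$ over $\mathcal N_c$, and set
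$$V(g)=\operatorname{avg}_n\|g_n\|^2,\qquad D(\mathcal F,g)=\sum_cb_c\|\bar g_c\|^2,\qquad H(\mathcal F,g)=\sum_cb_c\|\bar g_c\|_1 .$$
The quantity $D$ is the upward divergence of [2]. By Cauchy–Schwarz and Jensen,
$$H^2/d\le D\le V.\tag{3}$$

### C. ML Formulation

Each satellite has a static loss $F_n$, and $F=\operatorname{avg}_nF_n$. For $\beta,\zeta,\Delta>0$, the class $\mathcal I(\beta,\zeta,\Delta)$ consists of the instances, possibly non-convex and of any dimension, such that:

- every $\nabla F_n$ is $\beta$-Lipschitz;
- $\operatorname{avg}_n\|\nabla F_n(\omega)-\nabla F(\omega)\|^2\le\zeta^2$ for all $\omega$;
- $F(\omega^{(0)})-\inf F\le\Delta$.

We consider Fed-Span with equal dataset sizes, exact gradients, and a common schedule of $L\ge2$ local rounds of $e\ge1$ steps each. Put $T=Le$.

In global round $k$, all satellites start from $\omega^{(k)}$ and take $T$ gradient steps of size $\eta_k$. After every $e$ steps, models are averaged within the VCs of that round's forest. After step $T$ they are averaged globally, giving $\omega^{(k+1)}$. This is the update of [1] in the present setting. As in [1], the error is
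$$\mathcal E_K=\frac1K\sum_{k=0}^{K-1}\|\nabla F(\omega^{(k)})\|^2 .$$

## III. Limits of Network Formation

We first state the topological obstruction, and then the resulting law.

**Lemma 1 (Three-Tree Obstruction).** Let $G$ be a graph that embeds in the torus, with its vertices partitioned into connected *cells*. Consider $\kappa$ vertex-disjoint rooted subtrees of $G$ in which every path from a root meets at most $\nu$ cells. Then at most $\kappa(12\nu+1)$ cells meet three or more of the trees.

*Proof.* See Appendix A. ∎

Define
$$Q=\begin{cases}N,&C=2,\\ P+\min\{P^2h^2/N,\ N/C^2\},&C\ge3.\end{cases}\tag{4}$$

**Theorem 1 (Optimal Inter-VC Divergence).**

(a) There is a field $g$ of dimension $d\le1001^2Q$, with $V(g)\le1$, such that every admissible forest satisfies $H(\mathcal F,g)\ge1/48$. In particular, $D(\mathcal F,g)\gtrsim1/Q$.

(b) Under (1), there is a data-independent distribution over admissible forests such that $\mathbb E\,D(\mathcal F,g)\lesssim V(g)/Q$ for every field $g$.

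Consequently, under (1),
$$\sup_{g\ne0}\ \min_{\mathcal F\text{ admissible}}\frac{D(\mathcal F,g)}{V(g)}\asymp\frac1Q .$$

*Proof.* See Appendices B and C. ∎

**Remark 2 (Interpretation of Theorem 1).** In the worst case, a VC is only as representative as a random sample of about $Q$ satellites. Some regimes follow.

| VCs | Depth | Off-grid budget | Order of $Q$ |
|---|---|---|---|
| any $C$ | as in (1) | $P\asymp N/C$ | $N/C$ |
| $2$ | $\asymp\sqrt N$ | none | $N$ |
| $3$ | $\asymp\sqrt N$ | none | $1$ |
| $3$ | $\sqrt N\lesssim h\lesssim N$ | none | $h^2/N$ |
| $3$ | $\asymp\sqrt N$ | $P\le\sqrt N$ | $P^2$ |
| $C\ge3$ | unlimited | none | $1+N/C^2$ |

The first row recovers the order in [2]. To reach it, three VCs need depth $\Omega(N)$ on grid links, or $\Omega(\sqrt N)$ off-grid links at depth $O(\sqrt N)$. The hard field is simple: the grid is cut into cells, and each cell holds its own class of data.

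## IV. ML Convergence Analysis

We next transfer Theorem 1 to the iterates. Let
$$\chi^2=\frac1Q+\frac{(e-1)^2}{T^2},\qquad \mathcal R=\min\Big\{\beta\Delta,\ \frac{\beta\Delta}K+\Big(\frac{\beta\Delta\zeta\chi}{K}\Big)^{2/3}\Big\}.$$

**Theorem 2 (Optimal Convergence Behavior).** Consider the training process of Sec. II-C, with $K\ge1$.

(a) There is a convex instance in $\mathcal I(\beta,\zeta,\Delta)$ on which every sequence of admissible forests and step sizes $0\le\eta_k\le1/(2\beta T)$ gives $\mathcal E_K\gtrsim\mathcal R$.

(b) Under (1), draw the forest independently in each global round from the distribution of Theorem 1(b). A constant step size in the same range then gives $\mathbb E\,\mathcal E_K\lesssim\mathcal R$ on every instance in $\mathcal I(\beta,\zeta,\Delta)$.

*Proof.* See Appendix D. ∎

**Remark 3 (Interpretation of Theorem 2).** Part (a) holds for each sequence separately, so it covers solvers that know all losses and have unlimited computing power. Its step-size range contains that of [1, Theorem 1].

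The field of Theorem 1(a) also limits the constant used in [1]. Build the losses (10) from that field and evaluate [1, Assumption 3] at a minimizer of $F$. This gives $\zeta_2^{\mathsf{Glob}}\gtrsim\zeta^2/Q$ for every admissible forest, whatever the value of $\zeta_1^{\mathsf{Glob}}$. We do not adopt the additional choice $\zeta_{c,2}^{\mathsf{Loc}}=0$ made in [1], which forces the satellites of a VC to share its stationary points.

Deeper trees can save global rounds, but they also lengthen each round. Fed-Span reserves a fixed window for every aggregation and dispatch. On grid links, the communication time of a global round is therefore, in hops and up to a constant factor,
$$\Lambda(h)=(L-1)h+\sqrt N .$$
The second term accounts for the global tree. A policy with depth budget $h$ *reaches accuracy $\varepsilon$ with latency $K\Lambda(h)$* if $\mathbb E\,\mathcal E_K\le\varepsilon$ throughout $\mathcal I(\beta,\zeta,\Delta)$.

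**Corollary 1 (Rectangles Are Latency-Optimal).** Let $P=1$, $C\ge3$ and $N\ge AC$. Fix $L$ and $e$, and let $\varepsilon/(\beta\Delta)$ be below a small absolute constant. Suppose that some policy, with any fixed depth budget and step sizes at most $1/(2\beta T)$, reaches accuracy $\varepsilon$ with latency $\tau$. Then one fixed partition into $C$ rectangles reaches accuracy $\varepsilon$ with latency $O(\tau)$.

*Proof.* See Appendix E. ∎

**Remark 4 (Two VCs Behave Differently).** For $C=2$, $e=1$ and $h\asymp\sqrt N$, we have $\chi=N^{-1/2}$. As $\varepsilon\to0$, two VCs on grid links are thus faster than the best three by a factor $\Theta(\sqrt N)$.

## V. Conclusion and Future Work

We determined the worst-case value of forest optimization for nearly equal VCs on a square toroidal grid. Two VCs can interleave as well as random groups do. For three or more on grid links, the rounds saved by deeper trees are paid back in latency. Open directions include low-dimensional data, off-grid links of limited range, unequal local schedules, and drift-corrected updates [13], which Theorem 2 does not cover.

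## Appendix A: Proof of Lemma 1

We use two standard facts.

- A graph with $R$ vertices and average degree $\delta$ has an independent set of size at least $R/(\delta+1)$ (Turán).
- Every minor of a toroidal graph is toroidal, and a simple bipartite toroidal graph has at most twice as many edges as vertices (Euler).

Call a cell *rich* if it meets at least three trees and contains no root. Let $R$ be the number of rich cells. For each rich cell $B$, choose three trees that meet it. In each, choose a path from the root to $B$, stopped at its first vertex in $B$.

Two distinct rich cells *conflict* if a path chosen for one meets the other. The conflict graph has at most $3(\nu-1)R$ edges. It therefore has an independent set $S$ with $|S|\ge R/(6\nu)$.

For each tree that has a chosen path to a cell of $S$, take the union of these paths with their last vertices removed, and call it the tree's *trunk*. A trunk is connected, because all its paths contain the root. The trunks are pairwise disjoint. By the stopping rule and independence, they avoid every cell of $S$.

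Contract each trunk and each cell of $S$. Every such cell is adjacent to three distinct trunks. So $G$ has a simple bipartite minor with $3|S|$ edges and at most $|S|+\kappa$ vertices. Hence $3|S|\le2(|S|+\kappa)$, which gives $|S|\le2\kappa$ and $R\le12\kappa\nu$. At most $\kappa$ further cells contain roots. ∎

## Appendix B: Proof of Theorem 1(a)

Let $v=\min\{s,\lceil1000\sqrt Q\rceil\}$ and $d=v^2\le1001^2Q$. Cut each axis into $v$ intervals of length $\lfloor s/v\rfloor$ or $\lceil s/v\rceil$. This yields $d$ rectangular cells. Their sides are at least $a=\lfloor s/v\rfloor\ge s/(2v)$ and at most $2s/v$.

Let $\pi_B=|B|/N$, so that $\pi_B\ge1/(4d)$. Define
$$g_n=\mathbf 1_{B(n)}-\pi\in\mathbb R^d,$$
where $\mathbf 1_{B(n)}$ is the unit vector of the cell containing $n$. This is a field, and $V(g)=1-\|\pi\|^2\le1$.

Fix an admissible forest. Call a VC *wide* if it meets more than $5d/6$ cells. We claim that the number $W$ of wide VCs is at most $2C/3$.

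If $v=s$, the cells are single satellites. Each VC then meets at most $5d/8$ of them, so $W=0$. This includes the case $C=2$.

Otherwise $C\ge3$ and $\sqrt Q\le v/1000$. By (4), $P\le Q$ and one of two cases holds.

*Case 1: $s/C\le\sqrt Q$.* A patch that meets a cell either lies inside it or contains one of its at most $8s/v$ boundary satellites. The number of incident (VC, cell) pairs is therefore at most
$$CP+8sv\le C(Q+8v\sqrt Q)\le Cd/100 .$$
Hence $W\le0.012\,C$.

*Case 2: $Ph/s\le\sqrt Q$.* Suppose that $W>2C/3$. Then $W\ge3$. The three wide VCs with the fewest patches have $\kappa\le3CP/W<4.5P$ patches in total. Each of these VCs misses fewer than $d/6$ cells, so more than $d/2$ cells meet all three.

A grid path with at most $a$ vertices meets at most two intervals on each axis, and so at most four cells. A grid path with at most $h$ edges thus meets at most $\nu=4(h/a+1)$ cells. Lemma 1, applied to the $\kappa$ patches, gives
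$$\frac d2<49\kappa\Big(\frac ha+1\Big)\le221\Big(\frac{2vPh}s+P\Big)\le221(2v\sqrt Q+Q)<0.45\,d .$$
This contradiction proves the claim.

At least $C/3$ VCs are therefore not wide, and their total share is at least $1/4$. Each misses cells of total $\pi$-mass at least $\frac d6\cdot\frac1{4d}=\frac1{24}$. Since $\bar g_c$ is the difference between the VC's distribution over cells and $\pi$, each such VC has $\|\bar g_c\|_1\ge1/12$. Thus $H\ge1/48$, and (3) gives the bound on $D$. ∎

## Appendix C: Proof of Theorem 1(b)

### A. Useful Lemmas

**Lemma 2 (Assembly).** Suppose that each VC is partitioned into at most $P$ sets, each inducing a connected grid subgraph of diameter at most $\delta$. Then the VCs carry a forest of maximum degree at most four and depth at most $2\delta+\log_2P$, with at most $C(P-1)$ off-grid links.

*Proof.* Take a breadth-first tree in each set. It has diameter at most $2\delta$ and a vertex of degree at most one. Within each VC, join these vertices by a binary tree of depth at most $\log_2P$, and use its root as the VC root. This adds at most three to their degrees. ∎

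**Lemma 3 (Tiling).** Let $1\le J\le N/400$ be an integer and $u=N/J$. The grid splits into $J$ rectangles with sides in $[0.45\sqrt u,2.05\sqrt u]$ and sizes in $[0.81u,1.21u]$.

*Proof.* Write $J$ as a sum of $\lfloor\sqrt J\rfloor$ integers $k_i$ that differ by at most one. They lie in $[\sqrt J/2,2\sqrt J]$. Cut $[0,s)^2$ into bands of heights $sk_i/J$, and cut band $i$ into $k_i$ equal half-open rectangles. These have area $u$ and sides in $[\sqrt u/2,2\sqrt u]$. Passing to integer points changes each side by at most $1\le\sqrt u/20$. ∎

Both $D$ and $V$ are sums over coordinates, so we may assume that $g$ is scalar. Write $V=V(g)$. For an admissible forest,
$$D\le\frac{4C}{3N^2}\sum_c\Big(\sum_{n\in\mathcal N_c}g_n\Big)^2.\tag{5}$$
Let $\operatorname{ex}(x)=\exp(2\pi ix)$ and $\hat g(z)=\sum_ng_n\operatorname{ex}(\langle z,n\rangle/s)$. Then
$$\hat g(0)=0,\qquad\sum_{z\in\mathbb Z_s^2}|\hat g(z)|^2=N^2V.\tag{6}$$

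For $C\ge3$, put $Q_0=\min\{P^2h^2/N,N/C^2\}$. We use blocks when $Q_0\le1024P$, and helices otherwise.

### B. Random Blocks: $C\ge3$ and $Q_0\le1024P$

Let $P'=\min\{P,\lfloor N/(400C)\rfloor\}$, so $P'\ge P/800$. Apply Lemma 3 with $J=CP'$. Assign the rectangles uniformly at random, $P'$ to each VC.

The shares are admissible. By (1), each rectangle has diameter at most $4.1\sqrt{800N/(CP)}\le116h/A$. Lemma 2 therefore gives an admissible forest.

Let $G_j$ be the sum of $g$ over rectangle $j$. Since $\sum_jG_j=0$,
$$\mathbb E\Big(\sum_{n\in\mathcal N_c}g_n\Big)^2=\Big(\frac{P'}J-\frac{P'(P'-1)}{J(J-1)}\Big)\sum_jG_j^2\le\frac{1.21\,uNV}C .$$
By (5), $\mathbb ED\le2V/P'$. This is $O(V/Q)$ because $Q\le1025P$.

### C. Random Helices: $C\ge3$ and $Q_0>1024P$

Set
$$m=\Big\lfloor\min\Big\{\frac{Ph}{32s},\frac s{8C}\Big\}\Big\rfloor,\qquad w=\frac sC\ge8m .$$
The minimum is at least $\sqrt{Q_0}/32>1$. So $m$ is at least half of it, and $m^2\gtrsim Q$.

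Let $\mathcal D$ be the set of coprime pairs in $\{m,\dots,2m\}^2$. It contains $(m,m+1)$, and the classical count of coprime pairs gives $|\mathcal D|=(6/\pi^2+o(1))m^2$. Hence $|\mathcal D|\gtrsim m^2$.

Draw, independently and uniformly, $(p,q)\in\mathcal D$, a real $\theta\in[0,s)$, and reals $\xi_n\in[0,m)$ for $n\in\mathcal N$. Extend $\xi$ periodically to $\mathbb Z^2$, and put
$$\Phi(x,y)=px+qy+\theta+\xi_{(x,y)} .$$
For $c=0,\dots,C-1$, let $\mathcal N_c$ contain the satellites with $\Phi\bmod s\in[cw,(c+1)w)$.

*1) Shares:* Because $p$ and $q$ are coprime, $px+qy$ takes each residue modulo $s$ exactly $s$ times. So $|\mathcal N_c|$ lies between $s(w-m-1)$ and $s(w+m+1)$. As $m+1\le w/4$, the shares are admissible.

*2) Depth:* Consider the strip $\Sigma_c=\{z\in\mathbb Z^2:cw\le\Phi(z)<(c+1)w\}$. By coprimality, every satellite of $\mathcal N_c$ has a lift in $\Sigma_c$, unique up to multiples of $s(q,-p)$. Call $x-y$ the *level* of $(x,y)$. The points of $\Sigma_c$ with level in $[0,s(p+q))$ then project bijectively onto $\mathcal N_c$, and adjacent points project to adjacent satellites.

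The lattice points on two consecutive levels form a staircase path
$$\dots,(x,y),(x+1,y),(x+1,y+1),\dots$$
Along it, each step increases $\Phi$ by an amount in $(0,3m)$, and $j$ steps increase it by more than $(j-1)m$. Since $w\ge8m$, the staircase meets $\Sigma_c$ in a subpath with at least one and fewer than $w/m+1$ edges.

It follows that every point of $\Sigma_c$ has a neighbor in $\Sigma_c$ on each adjacent level. Also, two points of $\Sigma_c$ on the same level are joined within either of their two staircases. So any interval $I$ of at least two levels cuts out a connected set of diameter at most $|I|+w/m$.

Split the $s(p+q)\le4ms$ levels into at most $P$ intervals, each with between $2$ and $4ms/P+3$ levels. By (1), the resulting sets have diameter at most
$$\frac{4ms}P+3+\frac wm\le\frac h8+3+\max\Big\{\frac{64N}{CPh},16\Big\}\le\frac h4 .$$
Lemma 2 gives an admissible forest.

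*3) Divergence:* Condition on $(p,q,\theta)$. The VC labels of different satellites are then independent. So the conditional variances of the $C$ sums in (5) add up to at most $\sum_ng_n^2=NV$.

The conditional probability that $(x,y)\in\mathcal N_c$ is $\psi(px+qy+\theta-cw)$, where
$$\psi(r)=\frac1m\int_0^m\mathbf 1\{(r+\xi)\bmod s<w\}\,d\xi=\sum_{j\in\mathbb Z}a_j\operatorname{ex}(jr/s).$$
For $j\neq0$,
$$|a_j|=\Big|\frac{\sin(\pi j/C)}{\pi j}\cdot\frac{\sin(\pi jm/s)}{\pi jm/s}\Big|\le\min\Big\{\frac1C,\frac s{mj^2}\Big\}.$$
Let $M_c$ be the conditional mean of $\sum_{n\in\mathcal N_c}g_n$. Averaging over $\theta$, and then over $(p,q)$, gives
$$\mathbb EM_c^2=\frac1{|\mathcal D|}\sum_{(p,q)\in\mathcal D}\sum_{j\ne0}|a_j|^2|\hat g(jp,jq)|^2.\tag{7}$$

By coprimality, the map $(j,p,q)\mapsto z=(jp,jq)\in\mathbb Z^2$ is injective. Since $\|z\|_\infty\le2m|j|$ and $4m\le s/C$,
$$|a_j|\le C^{-1}\min\{1,s^2/\|z\|_\infty^2\}.$$
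Fix a residue class modulo $s$, with a representative of sup-norm at most $s/2$. Summing over square shells around that representative,
$$\sum_{z\text{ in the class}}\min\{1,s^4/\|z\|_\infty^4\}\le9+\sum_{r\ge2}\frac{8r}{(r-1/2)^4}<14 .$$
By (6) and (7), $\mathbb EM_c^2\le14N^2V/(C^2|\mathcal D|)$. Finally, (5) and $C/N\le1/m^2$ give
$$\mathbb ED\le\frac43\Big(\frac CN+\frac{14}{|\mathcal D|}\Big)V\lesssim\frac V{m^2}\lesssim\frac VQ .$$

### D. Random Combs: $C=2$

Apply Lemma 3 with $J=\min\{P,\lfloor N/A\rfloor\}$, so that $A\le u\le\max\{N/P,2A\}$. We color each rectangle $\{1,\dots,a\}\times\{1,\dots,b\}$ independently with $\pm1$. Note that $a,b\ge450$ and $(a+b)^2\le8ab$.

Let $\operatorname{sq}$ be the 1-periodic function equal to $+1$ on $[0,\frac12)$ and to $-1$ on $[\frac12,1)$. Draw $\alpha,\alpha'\in[\frac1{20},\frac1{10}]$ and $\theta\in[0,1)$ uniformly and independently. Start from the pattern
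$$f_0(x,y)=\operatorname{sq}(\alpha x-\alpha'y+\theta).$$
Recolor the left column and bottom row $+1$, and the rest of the boundary $-1$. These two paths are the *frames*. Then multiply the rectangle's colors by a uniform random sign.

Let $f$ be the resulting coloring of the torus. The VCs are the color classes of a uniformly random translate of $f$.

*1) Depth:* Consider a rectangle before its sign is applied. Steps left and down change the argument of $\operatorname{sq}$ in opposite directions, each by at most $1/10$. So every interior $+1$ point has a $+1$ neighbor to its left or below it, and reaches its frame within $a+b$ steps. The same holds for $-1$ points, moving right or up.

Each color class in the rectangle is therefore connected, with diameter at most $3(a+b)\le12.3\sqrt u\le h/4$ by (1). Lemma 2 applies.

*2) Shares:* In a row of $f_0$, the complete runs of one color have lengths between $5$ and $10$ that differ by at most one. Pairing consecutive runs shows that the row sum has absolute value at most $a/10+30$. The frames change the total by at most $4(a+b)$. The color sum over the rectangle is thus at most $ab/4$ in absolute value. Both shares lie in $[\frac38,\frac58]$.

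*3) Divergence:* Write $\operatorname{sq}(r)=\sum_{j\ne0}\sigma_j\operatorname{ex}(jr)$ in $L^2$, where $\sum|\sigma_j|^2=1$. For an integer $j\ne0$ and any real $\lambda$,
$$\mathbb E_\alpha\Big|\sum_{x=1}^a\operatorname{ex}((j\alpha+\lambda)x)\Big|^2\le20\int_0^1\Big|\sum_{x=1}^a\operatorname{ex}((j\alpha+\lambda)x)\Big|^2d\alpha=20a .$$
The same estimate holds for $\alpha'$ and $b$. Averaging first over $\theta$, we obtain, for all $\lambda,\lambda'$,
$$\mathbb E\Big|\sum_{x,y}f_0(x,y)\operatorname{ex}(\lambda x+\lambda'y)\Big|^2\le400ab .$$
With the frames, the bound becomes $800ab+32(a+b)^2\le1056ab$. The independent signs remove the cross terms between rectangles. Hence $\mathbb E|\hat f(z)|^2\le1056N$ for every $z$.

For a translation $\tau$, the two sums in (5) are $\pm\frac12\sum_nf(n+\tau)g_n$. By Parseval and (6),
$$\mathbb E\Big(\sum_nf(n+\tau)g_n\Big)^2=\frac1{N^2}\sum_z\mathbb E|\hat f(z)|^2\,|\hat g(z)|^2\le1056NV .$$
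Therefore $\mathbb ED\le1408V/N$. ∎

## Appendix D: Proof of Theorem 2

Put $\gamma_k=\eta_kT$. Within one global round we drop the index $k$. A superscript $t$ denotes the state after $t$ steps and any VC averaging then due. We write $r=t\bmod e$, and $c(n)$ for the VC of satellite $n$.

VC averaging preserves the global mean. By Jensen's inequality, it increases neither $\operatorname{avg}_n\|\cdot\|_1$ nor the norm $\|\cdot\|_*=(\operatorname{avg}_n\|\cdot\|^2)^{1/2}$.

### A. Upper Bound

This is a standard drift estimate, of the same form as in [2]. Let $\omega=\omega^{(k)}$, $g_n=\nabla F_n(\omega)-\nabla F(\omega)$ and $u_n^t=\omega_n^t-\omega$. If all gradients were frozen at $\omega$, the displacement would be
$$\tilde u_n^t=-\eta\big[t\nabla F(\omega)+(t-r)\bar g_{c(n)}+rg_n\big].$$
It satisfies
$$\|\tilde u^t\|_*\le M:=\gamma\big(\|\nabla F(\omega)\|+\sqrt D+(e-1)\zeta/T\big).$$
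Smoothness gives $\|u^{t+1}-\tilde u^{t+1}\|_*\le\|u^t-\tilde u^t\|_*+\eta\beta\|u^t\|_*$. For $\gamma\beta\le1/5$, it follows that
$$\max_{t<T}\|u^t\|_*\le M/(1-\gamma\beta)\le2M .$$

Hence $\omega^{(k+1)}=\omega-\gamma(\nabla F(\omega)+\delta)$ with $\|\delta\|\le2\beta M$. By smoothness again,
$$\begin{aligned}F(\omega^{(k+1)})&\le F(\omega)-\frac\gamma2\|\nabla F(\omega)\|^2+\frac\gamma2\|\delta\|^2\\&\le F(\omega)-\frac\gamma4\|\nabla F(\omega)\|^2+6\gamma^3\beta^2\Big(D+\frac{(e-1)^2\zeta^2}{T^2}\Big).\end{aligned}\tag{8}$$
The forest is independent of $\omega$, so $\mathbb E[D\mid\omega]\lesssim\zeta^2/Q$. Summing (8) over rounds gives
$$\mathbb E\,\mathcal E_K\lesssim\frac\Delta{\gamma K}+\gamma^2\beta^2\zeta^2\chi^2.\tag{9}$$

The choice $\gamma=\min\{1/(5\beta),(\Delta/(K\beta^2\zeta^2\chi^2))^{1/3}\}$ attains the second expression in $\mathcal R$. The choice $\gamma=0$ attains the first, since $\|\nabla F(\omega^{(0)})\|^2\le2\beta\Delta$.

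### B. Lower Bound

*1) The instance:* Let $g$ be a field in $\mathbb R^d$ with $V(g)\le1$, to be chosen below, and let $\epsilon^2=\mathcal R/2$. For $\omega=(x,y)\in\mathbb R^d\times\mathbb R$, with $\omega^{(0)}=0$, set
$$F_n(x,y)=\sum_{i=1}^d\phi(x_i)-\zeta\langle g_n,x\rangle+\Upsilon(y),\tag{10}$$
where
$$\phi'(u)=\tfrac{3\beta}4u+\tfrac\beta4|u|,\qquad\Upsilon'(y)=-\min\{\epsilon,\beta(\Delta/\epsilon-y)_+\}.$$
These losses are convex and $\beta$-smooth, with heterogeneity at most $\zeta^2$ and initial gap at most $\Delta$. Since $\epsilon^2\le\beta\Delta/2$, we have $\Upsilon'(y)=-\epsilon$ for all $y\le\Delta/(2\epsilon)$.

*2) Choice of the field:* Within a round, define
$$z_n^t=\eta\zeta\big[(t-r)\bar g_{c(n)}+rg_n\big],\qquad Z^t=\operatorname{avg}_n\|z_n^t\|_1 .$$
Averaging within VCs gives $Z^t\ge\eta\zeta tH$. The triangle inequality then gives
$$\eta\zeta r\operatorname{avg}_n\|g_n\|_1\le Z^t+\eta\zeta tH\le2Z^t .$$
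We claim that $g$ and $\mu>0$ can be chosen so that, for every admissible forest,
$$\sum_{t<T}Z^t\ge\mu\eta\zeta T^2,\qquad\mu^2/d\gtrsim\chi^2.\tag{11}$$

- If $1/Q\ge(e-1)^2/T^2$, use the field of Theorem 1(a). Since $\sum_{t<T}t\ge T^2/4$, we may take $\mu=1/192$.
- Otherwise let $d=1$. Give $\lfloor N/2\rfloor$ satellites the value $+1$, as many the value $-1$, and any remaining satellite $0$. Then $\operatorname{avg}_n|g_n|\ge\frac12$ and $\sum_{t<T}r=T(e-1)/2$, so we may take $\mu=(e-1)/(8T)$.

*3) The local models must separate:* Let $\bar x^t=\operatorname{avg}_nx_n^t$ and $S^t=\operatorname{avg}_n\|x_n^t-\bar x^t\|_1$. With $\phi'$ acting coordinatewise, a gradient step adds
$$\eta\zeta g_n-\eta\big(\phi'(x_n^t)-\operatorname{avg}_{n'}\phi'(x_{n'}^t)\big)$$
to $x_n^t-\bar x^t$. The second term has mean $\ell_1$ norm at most $2\eta\beta S^t$, by comparison with $\phi'(\bar x^t)$. The sequence $z^t$ follows the same recursion, including the VC averaging, without that term. Therefore
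$$Z^t\le S^t+2\eta\beta\sum_{t'<t}S^{t'} .$$
Since $\gamma\beta\le\frac12$, summing gives $\sum_{t<T}Z^t\le2\sum_{t<T}S^t$. Also $S^t\le2\operatorname{avg}_n\|x_n^t\|_1$. By (11),
$$\sum_{t<T}\operatorname{avg}_n\|x_n^t\|_1\ge\mu\eta\zeta T^2/4.\tag{12}$$

*4) Separation creates a one-sided bias:* Let $U^t=-\sum_i\bar x_i^t$. The form of $\phi'$ gives the exact identity
$$U^{t+1}=\big(1-\tfrac34\eta\beta\big)U^t+\tfrac14\eta\beta\operatorname{avg}_n\|x_n^t\|_1 .$$
Write $U_k$ for its value at the start of global round $k$. Then $U_0=0$, and $U$ stays nonnegative. For $0\le j\le T$ we have $(1-\frac34\eta\beta)^j\ge1-\gamma\beta\ge\frac12$. So (12) yields
$$U_{k+1}\ge(1-\beta\gamma_k)U_k+\frac\mu{32}\beta\zeta\gamma_k^2.\tag{13}$$
Let $Y^2=\frac1K\sum_{k<K}U_k^2$. Since $|\phi'(u)|\ge\beta|u|/2$, Cauchy–Schwarz gives
$$\mathcal E_K\ge\frac{\beta^2Y^2}{4d}.\tag{14}$$

*5) No step-size sequence escapes:* Let $K_0=\lfloor K/2\rfloor$ and $\Gamma=\sum_{k<K_0}\gamma_k$.

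Suppose first that $\Gamma\le\Delta/\mathcal R$. For all $k\le K_0$ we then have $y^{(k)}\le\epsilon\Gamma\le\Delta/(2\epsilon)$. At least half of the iterates have gradient norm at least $\epsilon$, so $\mathcal E_K\ge\mathcal R/4$.

Now suppose that $\Gamma>\Delta/\mathcal R$, which implies $\Gamma>1/\beta$. Since $\Gamma\le K/(4\beta)$, we get $\mathcal R>4\beta\Delta/K$. The definition of $\mathcal R$ then gives
$$(\beta\Delta\zeta\chi/K)^{2/3}\ge\tfrac34\mathcal R.\tag{15}$$

There are at least $K/2$ indices in $\{K_0,\dots,K-1\}$, so one of them, $k^*$, has $U_{k^*}\le\sqrt2Y$. Let $G^2=\sum_{k<k^*}\gamma_k^2$. Then $G\sqrt K\ge\Gamma>1/\beta$. Summing (13) over $k<k^*$ gives
$$\frac\mu{32}\beta\zeta G^2\le U_{k^*}+\beta\sum_{k<k^*}\gamma_kU_k\le\sqrt2Y+\beta G\sqrt KY\le3\beta G\sqrt KY .$$
Hence
$$Y\ge\frac{\mu\zeta G}{96\sqrt K}\ge\frac{\mu\zeta\Delta}{96K\mathcal R}.$$
By (11), (14) and (15),
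$$\mathcal E_K\gtrsim\frac{(\beta\Delta\zeta\chi/K)^2}{\mathcal R^2}\gtrsim\mathcal R .\qquad∎$$

## Appendix E: Proof of Corollary 1

Put $X_1=\beta\Delta/\varepsilon$ and $X_2=\beta\Delta\zeta/\varepsilon^{3/2}$. Because $\varepsilon/(\beta\Delta)$ is small, Theorem 2(a) shows that a policy with depth budget $h$ needs $K\gtrsim X_1+\chi X_2$. Thus
$$\tau\gtrsim\Lambda(h)(X_1+\chi X_2),\qquad\chi\ge Q^{-1/2}\ge(1+h^2/N)^{-1/2}.$$

Lemmas 2 and 3, with $J=C$, give a fixed forest of rectangles with depth at most $h_0=\lceil9\sqrt{N/C}\rceil$. By (3), this forest always has $D\le\zeta^2$. So (8) gives (9) with $\chi$ replaced by $1$. The rectangles therefore reach accuracy $\varepsilon$ with latency $O(\Lambda(h_0)(X_1+X_2))$.

It remains to compare the two expressions. By (2), $\Lambda(h)\gtrsim\Lambda(h_0)$. For the coefficient of $X_2$ there are two cases.

- If $h\le\sqrt N$, then $\chi\ge1/\sqrt2$, and so $\chi\Lambda(h)\gtrsim\Lambda(h_0)$.
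- If $h>\sqrt N$, then $\chi\Lambda(h)\ge(L-1)\sqrt{N/2}\gtrsim\Lambda(h_0)$.

In both cases $\tau\gtrsim\Lambda(h_0)(X_1+X_2)$. ∎
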